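\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{exone}{Example 1}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title[Exact random utility from heterogeneity and noise]{Irrational consumers, exact random utility:\\ the role of heterogeneity and noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Becker and Grandmont argued that regularities of aggregate demand can come from randomness and heterogeneity, without maximization. We show that these two forces produce the Random Utility Model (RUM) itself: exactly, with any number of goods, and on all linear budgets at once. Take any population whose budget shares are uniformly bounded away from zero, however irrational its members. Rescale their units of the goods by random factors, whose logarithm is the sum of a vector with density $h$ and an independent Gaussian vector of fixed variance. If $m=\int|\nabla h|$ is small, adding a fraction of order $m\log(1/m)$ of consumers who choose uniformly at random makes aggregate choices a RUM. The bound is optimal up to the logarithm. For log-normal factors with large dispersion $\sigma$, the fraction needed in the worst case is of order exactly $1/\sigma$.

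\medskip\noindent\textbf{Keywords}: Random utility, aggregation, behavioral heterogeneity.

\noindent\textbf{JEL Classification}: D01, D11, D90.
\end{abstract}

\maketitle

\section{Introduction}

Aggregate choices are called stochastically rational, or a random utility model (RUM), if some population of preference maximizers would generate them. \citet{CP} show that this property may say little about the actual population. On finite menus, a RUM can also be generated by a population with no rational member precisely when its preferences are sufficiently uncorrelated.

Their representations start from the data and tailor the mistakes to it. The intuition that motivates them, which goes back to \citet{Becker} and \citet{Grandmont}, runs in the opposite direction and is more ambitious. It says that \emph{whatever} individuals do, enough heterogeneity will make the aggregate look rational. In consumer demand, versions of this claim are known for mean demand. The RUM hypothesis, however, concerns the whole distribution of demand on every budget. To verify it, one must join these distributions into individual demand functions without a single revealed preference cycle of any length. With three or more goods this is an integrability requirement, which an individual demand function loses under arbitrarily small perturbations.

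This paper proves the Becker--Grandmont claim for the RUM hypothesis. We start from an arbitrary population, assuming only that budget shares are at least some $\delta>0$. Demand functions need not be continuous or satisfy any axiom of revealed preference. We then apply the two classical devices. Following Grandmont, each consumer's units of the goods are rescaled at random, which preserves all of her violations of rationality. Following Becker, we add a few \emph{impulsive} consumers, who choose uniformly on the budget plane. An example shows how the two interact.

\begin{exone}
There are two goods, and a consumer spends $2/3$ of her income on the dearer one. She violates the weak axiom. Rescale the two units by independent log-normal factors with logarithmic standard deviation $\sigma$. At the log relative price $r=\log(p_1/p_2)$, the fraction of consumers who spend $2/3$ on good 1 is $F(r)$, where $F$ is the distribution function of $N(0,2\sigma^2)$. For no $\sigma$ is this a RUM: when good 1 becomes slightly dearer, some consumers jump to buying twice as much of it.

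Now add a mass $A$ of impulsive consumers. Rank everybody by the share $s$ spent on good 1, and consider a fictitious consumer who keeps the same rank on all budgets. Her share moves only within $[1/3,2/3]$, at speed $ds/dr\le F'(r)/A\le 1/(2\sqrt\pi\sigma A)$. A homothetic two-good demand is rational if $x_1/x_2$ decreases in $r$, that is, if $ds/dr<s(1-s)$. Since $s(1-s)\geq 2/9$ on $[1/3,2/3]$, aggregate choices are a RUM as soon as $A>9/(4\sqrt\pi\sigma)$. We will see that this constant is exact.
\end{exone}

The argument by ranks is confined to two goods, but the conclusion is general. Grandmont measures the flatness of the density $h$ of the logarithmic rescalings by $m(h)=\int|\nabla h|$. Suppose that the rescalings also contain an independent Gaussian term, whose variance is fixed but may be as small as we like. Then a fraction of order $m(h)\log(1/m(h))$ of impulsive consumers makes aggregate choices exactly a RUM on all budgets. The constant depends on the number of goods, on $\delta$ and on the Gaussian variance. It does not depend on behavior.

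The result has a converse. Given the Gaussian term, the fraction needed in the worst case tends to zero if and only if the overall density of the rescalings becomes flat in Grandmont's sense. For log-normal factors with dispersion $\sigma\geq1$, it is of order exactly $1/\sigma$. Thus cross-sectional tests of rationality can be passed for purely statistical reasons, however many budgets and consumers are observed.

\subsection{Related Literature}

\citet{Grandmont} shows that dispersed rescalings make mean budget shares nearly independent of prices and income, and derives consequences such as the aggregate weak axiom. \citet{Quah} and \citet{Kneip} extend the approach, \citet{GQ} obtain exactly Cobb--Douglas mean demand in suitable models, and \citet{Hildenbrand} questions its interpretation. These papers study the mean. We use Grandmont's transformation and his flatness index, but we rationalize the full distribution. Our populations need not be close to Cobb--Douglas over the set of all budgets, as Example 1 shows.

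Stochastic rationality is characterized through revealed preference inequalities by \citet{MR} and \citet{McFadden}. On finitely many budgets it is made operational by \citet{KS}; see also \citet{CSZ}. For two goods, \citet{HS} and \citet{HN} give explicit characterizations, and Example 1 uses their rank construction. For more goods and a continuum of budgets, \citet{DHN} and \citet{MM} derive necessary conditions, and the latter remark that their restrictions on finitely many moments survive small perturbations. The closest existence result we know is that of \citet{Kono}. For smooth demand densities on a compact set of budgets, he constructs a population whose \emph{average} Slutsky matrix is symmetric. In our construction \emph{every} consumer is rational on every budget, and the distributions may have atoms or other singular parts.

\citet{IR} show in a two-budget setting that irrational individuals can hide in stochastically rational data. \citet[Proposition 6.2]{CP} show that, on a finite set of alternatives, a large enough share of a full-support RUM absorbs arbitrary behavior. On the domain of all budgets, no share of impulsive consumers below one has this property. We show that heterogeneity restores it and then drives the required share to zero. Mathematical devices that we borrow are credited where they are used.

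\section{Preliminaries}

There are $L\ge2$ goods. Prices $p\gg0$ and income $w>0$ are recorded by $z\in\R^L$, where $z_i=\log(p_i/w)$. The \emph{budget} is $B(z)=\{x\in\R^L_+:\sum_ie^{z_i}x_i\le1\}$. Let $\Delta$ be the simplex of budget shares and $\Delta_\delta=\{s\in\Delta:\min_is_i\ge\delta\}$.

A \emph{demand function} is a Borel map $s:\R^L\to\Delta$. It selects the bundle $x(z)$ with $x_i(z)=s_i(z)e^{-z_i}$. It is \emph{rational} if there is a strict linear order on $\R^L_+$ for which $x(z)$ is the best element of $B(z)$ for every $z$, and \emph{irrational} otherwise.

The analyst observes a \emph{stochastic demand function} (SDF), that is, a Borel family $\rho=(\rho_z)_{z\in\R^L}$ of probability measures on $\Delta$. It is \emph{$\delta$-interior} if $\rho_z(\Delta_\delta)=1$ for all $z$. A \emph{population} is a jointly measurable random demand function $s_\omega$. It generates the SDF for which $\rho_z$ is the law of $s_\omega(z)$.

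\begin{definition}
An SDF is a \emph{RUM} if it is generated by a population of rational demand functions. Following \citet{CP}, it is an \emph{I-RUM} if it is also generated by a population of irrational ones.
\end{definition}

We write $\cR$ for the convex cone of nonnegative multiples of RUMs, and $\|\cdot\|$ for the total variation norm. Inequalities between families of measures are meant for every $z$. Unless stated otherwise, $0<\delta<1/L$ and $\tau>0$, and $C$ denotes a constant that depends only on $L,\delta,\tau$ and may change between occurrences.

\subsection{Heterogeneity and noise}

The \emph{rescaling} of a demand function $s$ by $\alpha\in\R^L$ is $z\mapsto s(z-\alpha)$. The change of units $x\mapsto(e^{\alpha_i}x_i)_i$ maps $B(z)$ onto $B(z-\alpha)$, so rescaling preserves both rationality and irrationality. If consumers are rescaled independently of their behavior, with $\alpha$ drawn from a law $H$, then $\rho$ becomes
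\[
(\rho*H)_z=\int\rho_{z-\alpha}\,H(d\alpha).
\]
This operation preserves $\cR$. We write $\gamma_\tau$ for the law $N(0,\tau^2I)$. The \emph{flatness index} of a probability density $h\in W^{1,1}(\R^L)$ is $m(h)=\int|\nabla h|$.

Impulsive consumers generate the SDF $\upsilon$ that is uniform on $\Delta$ at every $z$. It is a RUM, since Cobb--Douglas consumers with uniformly distributed shares generate it too.

\begin{definition}
The \emph{noise threshold} of an SDF $\rho$ is
\[
\kappa(\rho)=\inf\{A\ge0:\rho+A\upsilon\in\cR\}\in[0,\infty].
\]
The \emph{worst-case threshold} of a law $H$ is $\bar\kappa_\delta(H)=\sup\{\kappa(\rho*H):\rho\text{ is $\delta$-interior}\}$.
\end{definition}

Thus $(1-\varepsilon)\rho+\varepsilon\upsilon$ is a RUM if $\varepsilon/(1-\varepsilon)>\kappa(\rho)$, and is not a RUM if $\varepsilon/(1-\varepsilon)<\kappa(\rho)$.

\section{Slowly varying stochastic demand}

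Our first result does not depend on where flatness comes from. Call an SDF \emph{$m$-flat} if $\|\rho_z-\rho_{z'}\|\le m|z-z'|$ for all $z,z'$.

\begin{theorem}\label{thm:flat}
There is $C=C(L,\delta,\tau)$ with the following property. If $\rho$ is $\delta$-interior and $m$-flat, with $0<m\le1/2$, then
\[
(1-\varepsilon)\,\rho*\gamma_\tau+\varepsilon\upsilon
\]
is a RUM whenever $Cm\log(1/m)\le\varepsilon\le1$.
\end{theorem}

In this and all later existence results, each rationalizing consumer also maximizes a continuous, strictly increasing and quasiconcave utility function on $\R^L_{++}$. The linear order only breaks her ties (Lemma \ref{lem:V}).

The theorem rests on two propositions. The first is exact but uses a large amount of noise. The second uses little noise but is only approximate. Let $\upsilon'$ be the restriction of $\upsilon$ to $\Delta_{\delta/3}$.

\begin{proposition}[Absorption]\label{pro:abs}
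There is $C$ such that $\mu*\gamma_\tau+C\upsilon\in\cR$ for every $\delta$-interior SDF $\mu$.
\end{proposition}

\begin{proposition}[Approximation]\label{pro:app}
Let $\rho$ be a $\delta$-interior SDF.
\begin{enumerate}
\item If $\rho$ is $m$-flat with $0<m\le1/2$, there is a RUM $\rho'\le\rho*\gamma_\tau+Cm\log(1/m)\,\upsilon'$.
\item For every $\sigma>0$ there is a RUM $\rho'\le\rho*\gamma_\sigma+(C/\sigma)\,\upsilon'$, where $C=C(L,\delta)$.
\end{enumerate}
\end{proposition}

\noindent\emph{Proof (sketch).} The full proofs are in Appendices \ref{app:abs} and \ref{app:app}. For absorption, we put small hills on the log cost-of-living functions of Cobb--Douglas consumers and cut off their tops with tilted planes. The flat tops reproduce $\mu*\gamma_\tau$, singular parts included, and the rest of the hills leaves a smooth error. A convergent series of ever smaller hills cancels that error.

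For approximation, we divide the space of budgets into large cells and let a consumer be Cobb--Douglas in each, with shares drawn from the local distribution of demand. A lexicographic ranking of the cells makes these unrelated behaviors compatible. Away from the boundaries of the cells she has the prescribed shares. Near them, a random perturbation gives her choice a bounded density.

\medskip
The one-sided error in Proposition \ref{pro:app} is exactly what Proposition \ref{pro:abs} can absorb.

\begin{lemma}\label{lem:combine}
Let $\rho$ be $\delta$-interior and $\eta>0$. If some RUM satisfies $\rho'\le\rho+\eta\upsilon'$, then $\rho*\gamma_\tau+C\eta\upsilon\in\cR$.
\end{lemma}

\begin{proof}
The family $\mu=\rho+\eta\upsilon'-\rho'$ is nonnegative and carried by $\Delta_{\delta/3}$. Its mass is $\eta\upsilon(\Delta_{\delta/3})\le\eta$ at every $z$. Proposition \ref{pro:abs}, with $\delta/3$ in place of $\delta$, gives $\mu*\gamma_\tau+C\eta\upsilon\in\cR$. Hence all three terms on the right of
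\[
\rho*\gamma_\tau+(C+1)\eta\upsilon=\rho'*\gamma_\tau+(\mu*\gamma_\tau+C\eta\upsilon)+\eta(\upsilon-\upsilon')
\]
lie in $\cR$. The last one consists of Cobb--Douglas consumers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flat}]
Let $\tau'=\tau/\sqrt2$, so that $\gamma_\tau=\gamma_{\tau'}*\gamma_{\tau'}$. Apply Proposition \ref{pro:app}(1) with $\tau'$, and then Lemma \ref{lem:combine} to $\rho*\gamma_{\tau'}$ with $\tau'$. This gives $\rho*\gamma_\tau+Cm\log(1/m)\upsilon\in\cR$. Finally, $\upsilon\in\cR$ and $\varepsilon/(1-\varepsilon)\ge\varepsilon$.
\end{proof}

\section{Random utility from heterogeneity}

We can now say which distributions of rescalings make every interior behavior look rational.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item There is $c=c(L,\delta)>0$ such that every probability density $h\in W^{1,1}(\R^L)$ satisfies $\bar\kappa_\delta(h)\ge c\,m(h)$. If $m(h)\le1/2$, then also
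\[
\bar\kappa_\delta(h*\gamma_\tau)\le C\,m(h)\log\frac1{m(h)}.
\]
\item For all $\sigma\ge1$,
\[
\frac{2}{\sqrt\pi\,\sigma}\le\bar\kappa_\delta(\gamma_\sigma)\le\frac{C(L,\delta)}{\sigma}.
\]
\item For any sequence of probability laws $H_n$ on $\R^L$, we have $\bar\kappa_\delta(H_n*\gamma_\tau)\to0$ if and only if $m(H_n*\gamma_\tau)\to0$.
\end{enumerate}
\end{theorem}

The upper bounds follow from the previous section. The lower bounds come from a Fr\'echet bound on two budgets, in the manner of \citet{HS14} and \citet{CP}. We prove that bound here and assemble the theorem in Appendix \ref{app:other}.

\begin{lemma}[Necessity]\label{lem:nec}
Let $i\ne j$ and $\eta>0$, and let $s^-,s^+\in\Delta$ satisfy $s^-_i<\eta s^-_j$ and $s^+_i>\eta s^+_j$. For every probability density $h\in W^{1,1}(\R^L)$ there is a demand function with values in $\{s^-,s^+\}$ whose SDF $\rho$ satisfies
\[
\kappa(\rho*h)\ge\frac{1+\eta}{2\eta}\int|\partial_ih-\eta\,\partial_jh|.
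\]
\end{lemma}

\begin{proof}
For small $t>0$, define $d\in\R^L$ by $e^{d_i}=1+t$, $e^{d_j}=1-\eta t$, and $d_k=0$ otherwise. The bundle with shares $s$ on $B(0)$ is strictly affordable in $B(d)$ when $s_i<\eta s_j$. The bundle with shares $s$ on $B(d)$ is strictly affordable in $B(0)$ when $s_i>\eta_ts_j$, where $\eta_t=\eta(1+t)/(1-\eta t)$. No rational consumer makes both choices, so under a RUM the two probabilities sum to at most one.

Under $\upsilon$ the ratio $s_i/(s_i+s_j)$ is uniform, and the sum is $1-\eta t/(1+\eta)$. Let the demand function equal $s^+$ on a Borel set $E$ and $s^-$ elsewhere, and put $F(z)=\int_Eh(z-c)\,dc$. Under $\rho*h$ the sum is $1-F(0)+F(d)$ for small $t$. Hence $\rho*h+A\upsilon\in\cR$ requires
\begin{equation}\label{eq:warp}
F(d)-F(0)\le\frac{A\eta t}{1+\eta}.
\end{equation}
Take $E=\{c:(\partial_ih-\eta\partial_jh)(-c)>0\}$. Since $\partial_ih-\eta\partial_jh$ has integral zero, the left side is $\frac t2\int|\partial_ih-\eta\partial_jh|+o(t)$.
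\end{proof}

\begin{exone}[continued]
Here \eqref{eq:warp} applies with $E=\{c:c_1\ge c_2\}$ and any $\eta\in(1/2,2)$. It gives $A\ge(1+\eta)^2/(2\sqrt\pi\sigma\eta)$. Letting $\eta\to2$, we find that the noise threshold is exactly $9/(4\sqrt\pi\sigma)$.
\end{exone}

In Grandmont's model the distribution of the rescaling may depend on the consumer's type. Theorem \ref{thm:flat} covers this case too, and only average flatness matters.

\begin{corollary}\label{cor:irum}
Let $s_\omega$ be a population with shares in $\Delta_\delta$. Rescale consumer $\omega$ by $\alpha+\alpha'$, where $\alpha$ has conditional density $h_\omega\in W^{1,1}(\R^L)$ and $\alpha'\sim\gamma_\tau$ is independent of $(\omega,\alpha)$. Suppose that $\mathbb E\,m(h_\omega)\le m\le1/2$. Mix this population with a fraction $\varepsilon\ge Cm\log(1/m)$ of impulsive consumers. The result is a RUM. If every $s_\omega$ is irrational, it is an I-RUM.
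\end{corollary}

\begin{proof}
Let $\rho$ be the SDF after rescaling by $\alpha$ alone. Then
\[
\|\rho_z-\rho_{z'}\|\le\mathbb E\int|h_\omega(z-c)-h_\omega(z'-c)|\,dc\le m|z-z'|,
\]
so Theorem \ref{thm:flat} applies. Rescaling preserves irrationality, so it remains to generate $\upsilon$ with irrational consumers. Let a consumer draw independent uniform shares on the unit cubes of a grid in $\R^L$. There are infinitely many disjoint pairs of cubes on each of which she violates the weak axiom with the same positive probability. She is therefore irrational almost surely.
\end{proof}

\section{Discussion - Non-falsifiability and its limits}

Suppose that each consumer is observed once, on a budget assigned independently of her behavior. Data from a population as in Corollary \ref{cor:irum} then have the same distribution as data from a rational one. A test of the RUM hypothesis rejects with probability at most its size, whatever the sample size and the collection of budgets. In particular, cycles of length three or more, which are what separates rationality from the weak axiom, give no power against such populations. Welfare calculations based on the RUM then refer to preferences that no actual consumer need have.

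\subsection{The role of the assumptions}

Noise, heterogeneity and interiority cannot simply be dropped. Heterogeneity alone is not enough, because $\bar\kappa_\delta(h)\geq c\,m(h)>0$. Noise alone is not enough either. For the original consumer of Example 1, $\kappa(\rho)\ge\kappa(\rho*\gamma_\sigma)$ for every $\sigma>0$, so $\kappa(\rho)=\infty$. Finally, if corner solutions are allowed, we may let $\eta\to0$ in Lemma \ref{lem:nec}. Thus $\bar\kappa_0(h)=\infty$ for every $h\in W^{1,1}$.

\subsection{What is not proved}

We do not know whether the logarithm in Theorem \ref{thm:flat} is needed, or whether the Gaussian term can be omitted. We have not estimated the constants, so the results do not say whether observed dispersions are large enough. The rationalizing consumers may have discontinuous demands. Restricting them can change what is testable, as \citet{Kono} shows for bounds on income elasticities.

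\section{Concluding remarks}

Irrational representations of a RUM need not be built from carefully offsetting mistakes. In consumer demand, any behavior with uniformly interior shares becomes part of an exact RUM once it is sufficiently dispersed by log-normal rescalings and mixed with a little uniform noise. For such populations, evidence about individual rationality has to come from somewhere else, such as repeated observations of the same consumer or prior restrictions on behavior.

\appendix

\section{Auxiliary results}\label{app:aux}

We write $[y]$ for the point mass at $y$, and $\one$ for the vector of ones or, before a set, an indicator. All random objects below are Borel functions of countably many independent random variables, and we omit the routine checks of measurability.

\subsection{Preliminaries on rationality}

\begin{lemma}\label{lem:V}
Let $s$ be a demand function with strictly positive shares, and let $V:\R^L\to\R$ satisfy:
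\begin{itemize}
\item[(V1)] if $z'\ne z$ and $x(z)\in B(z')$, then $V(z')>V(z)$;
\item[(V2)] $V$ is continuous, and $V(z)\to\infty$ if $\min_iz_i\to-\infty$ while $\max_iz_i$ stays bounded above.
\end{itemize}
Then $s$ is rational. Moreover, it maximizes a continuous, strictly increasing and quasiconcave utility on $\R^L_{++}$.
\end{lemma}

\begin{proof}
This is the usual duality argument. Put $u(x)=\inf\{V(z):x\in B(z)\}\in[-\infty,\infty)$. Then $u\le V(z)$ on $B(z)$, and $u(x(z))=V(z)$ by (V1). If $z'\ne z$ and $x(z')\in B(z)$, then $u(x(z'))<V(z)$. Order the bundles by $u$, break ties in favor of bundles demanded on some budget, and break the remaining ties arbitrarily. Then $x(z)$ is best in $B(z)$.

A budget containing a point of a segment contains one of its endpoints, so $u$ is quasiconcave. By (V2), the infimum may be restricted to a compact set, locally uniformly in $x\gg0$. It is therefore attained, and $u$ is continuous. Finally, let $x'\ge x\gg0$ with $x'\ne x$, and let $z$ attain $u(x')$. Then $x\in B(z+t\one)$ for some $t>0$, and $V(z+t\one)<V(z)$ by (V1).
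\end{proof}

Cobb--Douglas consumers with positive shares satisfy (V1) and (V2), and both properties survive rescaling. All rational consumers constructed below satisfy them as well.

Call $y\gg0$ an \emph{upper slope} of a continuous function $W:\R^L\to\R$ at $z$ if there is a $C^2$ function $\widetilde W\ge W$ near $z$ with
\[
\widetilde W(z)=W(z),\qquad\nabla\widetilde W(z)=y,\qquad\nabla^2\widetilde W(z)<\operatorname{diag}(y).
\]
Put $\varpi(y)=y/\sum_iy_i$.

\begin{lemma}\label{lem:slope}
Suppose that $W$ has an upper slope at every point, and that $y$ is one at $z$. If $z'\ne z$ and the bundle with shares $\varpi(y)$ on $B(z)$ lies in $B(z')$, then $W(z')<W(z)$.
\end{lemma}

\begin{proof}
Let $z(t)=\log((1-t)e^z+te^{z'})$, coordinatewise, and $f(t)=W(z(t))$. Since $\ddot z_i=-\dot z_i^2$, at each $t$ the function $f$ is touched from above by a function with negative second derivative. So $f$ minus an affine function has no interior local minimum, and $f$ is strictly concave. Its right derivative at $0$ is at most $\sum_iy_i(e^{z'_i-z_i}-1)$, which is nonpositive by affordability. Hence $f(1)<f(0)$.
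\end{proof}

\subsection{Preliminaries on signed families}

Let $F=(F_z)$ be a Borel family of finite signed measures on $\R^L_{++}$, and let $\varpi F$ be its image on $\Delta$. We say that $F$ \emph{costs at most} $A$ if $\varpi F+A\upsilon\in\cR$. We identify a function $F(z,y)$ with the family of measures $F(z,y)\,dy$. Three facts will be used.
\begin{itemize}
\item[(C1)] Cost bounds scale with nonnegative multiples and add under sums. This includes series that converge in total variation at each $z$ and have summable cost bounds.
\item[(C2)] If $\varpi F=0$, then $F$ costs nothing.
\item[(C3)] If $F$ is a function of $y$ alone, bounded by $A$ in absolute value and vanishing outside $[\delta/8,4]^L$, then $F$ costs at most $CA$.
\end{itemize}
The first holds because countable mixtures of RUMs are RUMs, and the second is trivial. For the third, $\varpi F+CA\upsilon$ is nonnegative and independent of $z$, so it is generated by Cobb--Douglas consumers.

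\section{Proof of Proposition \ref{pro:abs}}\label{app:abs}

Let $Y=[\delta/2,2]^L$ and $Y'=[\delta/4,3]^L$. A \emph{patch of size $\ell$} is a continuous function $g$ with compact support in $(-\ell/2,\ell/2)^L$ that is touched from above, at every point $u$, by a $C^2$ function whose gradient $Dg(u)$ has norm at most $\delta/8$ and whose Hessian is less than $(\delta/8)I$. Patches are $(\delta/8)$-Lipschitz. The next lemma pastes patches into affine functions, as in the theory of gradient Young measures \citep{KP}.

\begin{lemma}\label{lem:tile}
For $(c,\theta)\in\R^L\times Y'$, let $\lambda_{c,\theta}$ be a measure of mass at most $A$ on patches of size $\ell$, depending measurably on $(c,\theta)$. Then
\[
E_z=\ell^{-L}\int_{Y'}\int_{\R^L}\int\big([\theta+Dg(z-c)]-[\theta]\big)\,\lambda_{c,\theta}(dg)\,dc\,d\theta
\]
costs at most $CA$, where $C$ does not depend on $\ell$.
\end{lemma}

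\begin{proof}
Draw $\theta$ uniformly from $Y'$, and tile $\R^L$ by a uniformly shifted grid of cubes of side $\ell$. For each cube, with center $c$, independently draw a patch $g_c$ from $\lambda_{c,\theta}/A$, and let $g_c=0$ with the remaining probability. Put
\[
W(z)=\theta\cdot z+\sum_cg_c(z-c).
\]
If $z$ lies in the cube with center $c$, then $y(z)=\theta+Dg_c(z-c)\ge(\delta/8)\one$ is an upper slope of $W$ at $z$. By Lemma \ref{lem:slope}, the demand function $\varpi(y(z))$ satisfies (V1) with $V=-W$. It satisfies (V2) because the patches are uniformly bounded.

For fixed $z$, the center $c$ is uniform on the cube of side $\ell$ around $z$. So $A|Y'|$ times the law of $y(z)$ equals $E_z+A\one_{Y'}$. Thus $E+A\one_{Y'}$ costs nothing, and $-A\one_{Y'}$ costs at most $CA$ by (C3).
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $R\in C^3(\R^L\times\R^L)$ vanish for $y\notin Y$, and suppose that $\int R(z,y)\,dy$ does not depend on $z$. Then $R$ costs at most $C\|R\|_{C^3}$.
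\end{lemma}

\noindent\emph{Idea of the proof.} Using a patch and its negative equally often changes the density of slopes by a second derivative in $y$ of a convolution. We write $R$ as a second derivative and undo the convolution with patches of all dyadic sizes. The telescoping sum is in the spirit of the local reproducing formula of \citet{Rychkov}.

\begin{proof}
\emph{Step 1: reduction to a second derivative.} Fix smooth functions $\psi,\psi_1,\dots,\psi_L$ supported inside $Y$, with $\int\psi=1$ and with $\int y\psi_i(y)\,dy$ equal to the $i$th unit vector $e_i$. The function $\chi_i=-\operatorname{div}(y\psi_i)$ has mass zero and first moment $e_i$. Also $\varpi\chi_i=0$, because $y\cdot\nabla f=0$ when $f$ is homogeneous of degree zero. Subtract from $R$ a constant multiple of $\psi$, and then a combination of the $\chi_i$ with coefficients depending on $z$. By (C2) and (C3), we may thus assume that
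\[
\int R(z,y)\,dy=0\quad\text{and}\quad\int yR(z,y)\,dy=0\qquad\text{for all }z.
\]

Let $\phi$ be a smooth probability density supported in $(\delta/2,2)$. Put $P_if=\phi(y_i)\int f\,dy_i$ and $I_if=\int_{-\infty}^{y_i}(f-P_if)\,dy_i$. These operators are bounded on $C^3$ functions vanishing for $y\notin Y$, and they preserve that class. If $f$ has mass zero in $y$, then $f=\sum_i\partial_{y_i}f_i$ with $f_i=I_iP_{i-1}\cdots P_1f$, and $\int f_i\,dy=-\int y_if\,dy$. Applying this twice gives
\[
R=\mathcal DG,\qquad\text{where }\ \mathcal DG=\sum_{i,j}\partial_{y_i}\partial_{y_j}G_{ij}.
\]
Here $G$ takes values in the symmetric matrices, vanishes for $y\notin Y$, and satisfies $\|G\|_{C^3}\le C\|R\|_{C^3}$. We identify the symmetric matrices with $\R^n$, where $n=L(L+1)/2$.

\medskip
\emph{Step 2: the effect of a patch.} Choose smooth $g_1,\dots,g_n$ such that all $\pm g_b$ are patches of size one and the matrices $\int\nabla g_b\nabla g_b^{\top}$ form a basis. This is possible: if $g$ is a radial bump and $T>I$ is symmetric, the matrix belonging to $g\circ T$ is a positive multiple of $T^2$. Define compactly supported $\R^n$-valued measures on $\R^{2L}$ by
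\[
K_b=\frac12\int\!\!\int_{-1}^1(1-|t|)\,\nabla g_b(u)\nabla g_b(u)^{\top}\,\big[(u,t\nabla g_b(u))\big]\,dt\,du.
\]
A superscript $(r)$ will denote the image of a measure under multiplication by $r$.

Let $0<r\le1$, and let $f(z,y)$ be a bounded Borel function vanishing for $y\notin Y'$. Define
\begin{multline*}
T_{b,r}f(z,y)=\int_{(-\frac12,\frac12)^L}\Big(\tfrac12f(z-ru,y-r\nabla g_b(u))\\
+\tfrac12f(z-ru,y+r\nabla g_b(u))-f(z-ru,y)\Big)du.
\end{multline*}
Then $|T_{b,r}f|\le2\|f\|_\infty$. By Taylor's formula, in the sense of distributions,
\begin{equation}\label{eq:taylor}
T_{b,r}f=r^2\,\mathcal D\big(K_b^{(r)}*f\big).
\end{equation}

We claim that $T_{b,r}f$ costs at most $C\|f\|_\infty$. If $f\ge0$, this is Lemma \ref{lem:tile} with $\ell=r$, where $\lambda_{c,\theta}$ gives mass $f(c,\theta)/2$ to each of the patches $\pm r^2g_b(\cdot/r)$. In general, apply this case to $f+\|f\|_\infty\one_{Y'}$. The term to be subtracted, $\|f\|_\infty T_{b,r}\one_{Y'}$, does not depend on $z$, so (C3) applies to it.

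\medskip
\emph{Step 3: inversion.} The compactly supported finite signed measures on $\R^{2L}$ form a commutative algebra under convolution, and total mass is multiplicative. Let $K$ be the $n\times n$ matrix over this algebra with columns $K_b$. Its matrix of masses is invertible, so $\det K$ has nonzero mass. Let $\Psi$ be $\det K$ divided by its mass, and put
\[
\Phi=[0]-([0]-\Psi)^{*3}.
\]
This is a multiple of $\det K$ in the algebra. By Cramer's rule there is a matrix $J$ over the algebra with $K*J=\Phi I$. Convolution with $[0]-\Psi^{(r)}$ has norm at most $Cr$ from $C^k$ to $C^{k-1}$. Therefore
\begin{equation}\label{eq:cubic}
\|G-\Phi^{(r)}*G\|_\infty\le Cr^3\|G\|_{C^3}.
\end{equation}

Let $r_k=r_02^{-k}$ and $\Phi_k=\Phi^{(r_k)}$. Put $H_0=\Phi_0*G$, and $H_k=(\Phi_k-\Phi_{k-1})*G$ for $k\ge1$. Since $\Phi_k*\Phi_k*G\to G$ uniformly, telescoping gives
\[
G=\Phi_0*H_0+\sum_{k\ge1}(\Phi_k+\Phi_{k-1})*H_k=\sum_{k\ge0}\Phi_k*(H_k+H_{k+1}).
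\]
Hence $G=\sum_kr_k^2K^{(r_k)}*f_k$, where
\[
f_k=r_k^{-2}J^{(r_k)}*(H_k+H_{k+1}).
\]
Fix $r_0\le1$, depending only on $L$ and $\delta$, so small that every $f_k$ vanishes for $y\notin Y'$. By \eqref{eq:cubic}, $\|f_k\|_\infty\le C2^{-k}\|G\|_{C^3}$. By \eqref{eq:taylor}, $R=\sum_k\sum_bT_{b,r_k}f_{k,b}$ as distributions. The series converges uniformly and its terms are continuous, so the equality holds everywhere. Step 2 and (C1) complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:abs}]
Let $N$ be the density of $\gamma_{\tau/\sqrt2}$ and put $\tilde\mu=\mu*N$. We must bound the cost of $\tilde\mu*N$.

\medskip
\emph{Step 1: compactly supported kernels.} Let $\ell\ge1$, and let $k(u)=\int\one\{|u|<r\}\,P(dr)$ be of class $C^3$, where $P$ is a finite measure on $(0,\ell]$. We show that
\begin{equation}\label{eq:plateau}
\tilde\mu*k\ \text{ costs at most }\ C\ell^{2L+6}\|k\|_{C^3}.
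\end{equation}
Fix a smooth function $g_0$ supported in the ball of radius $3$, with $g_0(u)=g_0(0)-|u|^2/2$ for $|u|\le2$. Fix also a smooth probability density $\chi$ supported in the unit ball. For $|v|\le1$ and $0<r\le\ell$, put
\[
g_{v,r}(u)=a\ell\,g_0(u/\ell-v)-\frac a{2\ell}\,(r^2-|u|^2)_+,
\]
where $a>0$ is a small constant. On $|u|<r$ this function is affine with gradient $av$. Elsewhere it is touched from above by its first term. So it is a patch of size $10\ell$.

Let $\lambda_{c,\theta}$ be the image of the measure
\[
(10\ell)^La^{-L}\chi\big((y-\theta)/a\big)\,\tilde\mu_c(dy)\,P(dr)
\]
under $(y,r)\mapsto g_{(y-\theta)/a,\,r}$. Its mass is at most $C\ell^Lk(0)$. Substitute $\theta=y-av$ and $c=z-u$ in Lemma \ref{lem:tile}. We find that
\[
E_z=\iiiint\big([y-av+Dg_{v,r}(u)]-[y-av]\big)\,P(dr)\,\chi(v)\,dv\,\tilde\mu_{z-u}(dy)\,du
\]
costs at most $C\ell^Lk(0)$. The integrand equals
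\begin{equation}\label{eq:split}
\one\{|u|<r\}\,[y]\;-\;\one\{|u|<r\}\,[y-au/\ell]\;+\;\big([y-av+a\nabla g_0(u/\ell-v)]-[y-av]\big).
\end{equation}
The first term integrates to $(\tilde\mu*k)_z$.

The other two terms integrate to smooth densities. Indeed, for $\varphi\in C^3$ supported in the closed unit ball, the measure $\iint\varphi(v)\,[y-av]\,\tilde\mu_{z-\ell v}(dy)\,dv$ has the density
\[
Q_\varphi(z,\theta)=a^{-L}\iint\varphi\Big(\frac{y-\theta}a\Big)N\Big(z-c-\ell\,\frac{y-\theta}a\Big)\mu_c(dy)\,dc.
\]
For each derivative $\partial N$ of order at most three, $\int\sup_{|w|\le\ell}|\partial N(c-w)|\,dc\le C\ell^L$. Hence $\|Q_\varphi\|_{C^3}\le C\ell^{L+3}\|\varphi\|_{C^3}$. With $u=\ell v$, the second term of \eqref{eq:split} integrates to $-\ell^LQ_{k(\ell\,\cdot)}$. With $u=\ell(t+v)$, the third integrates to
\[
k(0)\,\ell^L\int_{|t|\le3}\big(Q_\chi(z-\ell t,\theta-a\nabla g_0(t))-Q_\chi(z-\ell t,\theta)\big)\,dt.
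\]
So $R=\tilde\mu*k-E$ satisfies $\|R\|_{C^3}\le C\ell^{2L+6}\|k\|_{C^3}$. Its mass is the constant $\int k$. It vanishes outside $Y$ if $a$ is small enough, because $\Delta_\delta\subset[\delta,1]^L$. Lemma \ref{lem:smooth} and (C1) give \eqref{eq:plateau}.

\medskip
\emph{Step 2: the Gaussian kernel.} Write $N(u)=N_0(|u|)$. Let $\omega$ be smooth and nonincreasing, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put $\omega_0=\omega$, and $\omega_j(r)=\omega(2^{-j}r)-\omega(2^{1-j}r)$ for $j\ge1$. Then $N=\sum_jk_j$, where
\[
k_j(u)=\int_{|u|}^\infty\omega_j(r)\,|N_0'(r)|\,dr.
\]
Each $k_j$ is smooth, since near the origin it is constant or, for $j=0$, differs from $N$ by a constant. It has the form in Step 1 with $\ell=2^j$, and $\|k_j\|_{C^3}$ decays faster than any power of $2^{-j}$. Summing \eqref{eq:plateau} over $j$ proves the proposition.
\end{proof}

\section{Proof of Proposition \ref{pro:app}}\label{app:app}

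\subsection{From mosaics to RUMs}

Let $M=(1-L\delta/2)I+(\delta/2)\one\one^{\top}$. This matrix is symmetric and doubly stochastic. Its entries are at least $\delta/2$, its eigenvalues lie in $[1/2,1]$, and $M^{-1}\Delta_\delta\subset\Delta_{\delta/2}$. Write $Q(\xi,r)=\xi+[-r,r]^L$.

\begin{definition}
A \emph{mosaic} is a pair of Borel maps $U:\R^L\to\R$ and $\theta:\R^L\to\Delta_{\delta/2}$, where $U$ is strictly increasing in each coordinate and differs by a bounded amount from a linear function with positive coefficients. A set is \emph{clean} if $\theta$ is constant on it and $U(\xi)$ is a strictly increasing function of $\theta\cdot\xi$ there. The \emph{SDF of a random mosaic} assigns to $z$ the law of $M\theta(-Mz)$.
\end{definition}

\begin{lemma}\label{lem:real}
There is $D=D(L,\delta)$ with the following property. Suppose that a random mosaic has SDF $\nu$, and that $\Pr(Q(\xi,D)\text{ is not clean})\le\eta$ for every $\xi$. Then there is a RUM $\rho'\le\nu+C\eta\upsilon'$, where $C=C(L,\delta)$.
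\end{lemma}

\noindent\emph{Idea of the proof.} We read $\xi$ as the log quantities of $L$ composite goods with log prices $Mz$, and $U$ as a utility. The feasible set is close to the orthant below $-Mz$, so on a clean cube the consumer behaves like a Cobb--Douglas one. Near unclean cubes we give her a random bonus, whose gradient spreads out her choice.

\begin{proof}
\emph{Step 1: construction.} Put $a=\delta/16$ and $D_0=1+\frac2{a\delta}\log\frac2\delta$. Let $D_1\ge D_0+1$ be a large constant and $D=3D_1$. The function $\bar U(\xi)=\int_{Q(0,1)}U(\xi+t)\,dt$ is continuous, strictly increasing, and within a bounded distance of a linear function with positive coefficients. If $Q(\xi^0,D_1)$ is clean, then $\bar U(\xi)$ is a strictly increasing function of $\theta(\xi^0)\cdot\xi$ on $Q(\xi^0,D_0)$.

Take a smooth $\phi\ge0$ supported in $Q(0,1)$ whose integer translates sum to one, and put
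\[
\chi(\xi)=\sum_{n\in\mathbb Z^L}\phi(\xi/D_1-n)\,\one\{Q(D_1n,2D_1)\text{ is not clean}\}.
\]
Subsets of clean sets are clean. So $\chi(\xi)=1$ if $Q(\xi,D_1)$ is not clean, and $\chi(\xi)=0$ if $Q(\xi,D)$ is clean. Independently of each other and of the mosaic, draw $t_0$ uniformly from $[-1,1]$ and $(t_i,t'_i)$, $i=1,\dots,L$, uniformly from the unit disc. Define
\[
b(z)=(L+2)\big(2\chi(-Mz)-1\big)+t_0+\sum_i\big(t_i\cos az_i+t'_i\sin az_i\big).
\]
Then
\begin{equation}\label{eq:b}
\begin{aligned}
b(z)\le0&\ \Longrightarrow\ Q(-Mz,D_1)\text{ is clean},\\
b(z)>0&\ \Longrightarrow\ Q(-Mz,D)\text{ is not clean}.
\end{aligned}
\end{equation}
Choose $D_1$ so large that all $|\partial_ib|$ and the operator norm of $\nabla^2b$ are at most $\delta/8$. Let $\Lambda(\xi)=a^{-1}\log\sum_je^{a\xi_j}$, and put
\[
G_\xi(z)=\Lambda(\xi+Mz)-\max\{b(z),0\},\qquad V(z)=\max\{\bar U(\xi):G_\xi(z)\le0\}.
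\]
The feasible set is a translate, continuous in $z$, of a fixed closed set that is bounded above. So the maximum is attained and $V$ is continuous. Since $M$ has positive entries, (V2) holds. Let $\xi(z)$ be the lexicographically greatest maximizer, and put
\[
y(z)=M\nabla\Lambda(\xi(z)+Mz)-\one\{b(z)>0\}\nabla b(z).
\]
Since $\nabla\Lambda\in\Delta$, we have $y_i\ge3\delta/8$ and $\sum_iy_i\le9/8$. So the demand function $\varpi(y(z))$ takes values in $\Delta_{\delta/3}$.

\medskip
\emph{Step 2: rationality.} For fixed $\xi$, the function $G_\xi$ is the minimum of two smooth functions. Their partial derivatives are at least $3\delta/8$, and their Hessians are at most $(a+\delta/8)I<(3\delta/8)I$. So $G_\xi$ has an upper slope everywhere, and $y(z)$ is an upper slope of $G_{\xi(z)}$ at $z$. If $z'\ne z$ and $x(z)\in B(z')$, Lemma \ref{lem:slope} gives $G_{\xi(z)}(z')<G_{\xi(z)}(z)\le0$. Thus $\xi(z)$ is feasible with slack at $z'$, and $V(z')>V(z)$. This is (V1), so Lemma \ref{lem:V} applies. Let $\rho'$ be the resulting RUM.

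\medskip
\emph{Step 3: the distribution of choices.} Fix $z$ and let $\xi^0=-Mz$. Suppose first that $b(z)\le0$, and write $\theta=\theta(\xi^0)$. All feasible points satisfy $\xi\le\xi^0$. The unique feasible maximizer of $\theta\cdot\xi$ is $\xi^*=\xi^0+a^{-1}\log\theta$. It lies in $Q(\xi^0,D_0)$, and
\[
\theta\cdot\xi^*\ge\theta\cdot\xi^0-a^{-1}\log(2/\delta)>\theta\cdot\xi^0-\delta D_0/2.
\]
By \eqref{eq:b}, $\xi^*$ is strictly better than every other feasible point of $Q(\xi^0,D_0)$. A feasible $\xi$ outside this cube lies below $\xi'=\max\{\xi,\xi^0-D_0\one\}$, which is in the cube and has $\theta\cdot\xi'\le\theta\cdot\xi^0-\delta D_0/2$. So $\bar U(\xi)\le\bar U(\xi')<\bar U(\xi^*)$. Hence $\xi(z)=\xi^*$ and $y(z)=M\theta$. The event $b(z)\le0$ therefore contributes at most $\nu_z$ to $\rho'_z$.

Now condition on the mosaic. The coordinates of $\nabla b(z)$ are independent, have bounded densities, and do not involve $t_0$. So $(b(z),\nabla b(z))$ has a joint density bounded by $C$, and $b(z)$ lies in an interval of length $2L+2$. On $\{b(z)>0\}$, the vector $y(z)+\nabla b(z)$ is a function of the number $b(z)$ alone. The law of $y(z)$, restricted to this event, thus has a density bounded by $C$. It is carried by the bounded set found in Step 1, so its image under $\varpi$ is at most $C\upsilon'$. By \eqref{eq:b}, the event is possible only for a set of mosaics of probability at most $\eta$.
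\end{proof}

\subsection{Mosaics of boxes: proof of part (2)}

Let $R_1,\dots,R_L$ be independent, each distributed as $\sigma$ times the length of a standard Gaussian vector in $\R^3$. Tile $\R^L$ by a uniformly shifted grid of half-open boxes with these sides, indexed by $n\in\mathbb Z^L$. For the box with index $n$, center $c$ and lower corner $l$, independently draw $\beta\sim\rho_{-M^{-1}c}$. On that box, set
\[
\theta=M^{-1}\beta,\qquad U(\xi)=\sum_jn_j+\frac{\theta\cdot(\xi-l)}{\max_jR_j}.
\]
The last term lies in $[0,1)$, so $U$ is strictly increasing and $(U,\theta)$ is a mosaic. Every box is clean. Hence $Q(\xi,D)$ fails to be clean with probability at most $2D\sum_j\mathbb E(1/R_j)\le C/\sigma$.

The position of a fixed point relative to the center of its box is $(R_jT_j)_j$, where the $T_j$ are independent and uniform on $[-1/2,1/2]$. A coordinate of a uniform point of the sphere in $\R^3$ is uniform on $[-1,1]$, so $R_jT_j\sim N(0,\sigma^2/4)$. The SDF of the mosaic is therefore $\rho*H$ with $H=N(0,\sigma^2M^{-2}/4)$. Lemma \ref{lem:real} gives a RUM below $\rho*H+(C/\sigma)\upsilon'$. Since $M^{-2}\le4I$, we have $\gamma_\sigma=H*H'$ for a Gaussian law $H'$. Convolving with $H'$ completes the proof. \qed

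\subsection{Nested mosaics: proof of part (1)}

\begin{lemma}\label{lem:nested}
Let $0<m\le1/2$. Let $\nu$ be a $\delta$-interior SDF with jointly Borel densities $f(z,\cdot)$ with respect to a probability measure $\lambda$ on $\Delta_\delta$. Suppose that $\|\nu_z-\nu_{z'}\|\le Cm(1+|z-z'|)$ for all $z,z'$. Then there is a random mosaic whose SDF is $z\mapsto\int_{Q(0,1/2)}\nu_{z+M^{-1}t}\,dt$, and for which
\[
\Pr(Q(\xi,D)\text{ is not clean})\le Cm\log(1/m)\qquad\text{for every }\xi.
\]
\end{lemma}

\noindent\emph{Idea of the proof.} We assign types to randomly shifted dyadic cubes, so that a cube rarely differs from its parent. For this we use a Poisson form of the coupling of \citet{KT}. A cube that does differ must be isolated in the ranking without disturbing distant points. We first rank by slabs perpendicular to the parent's type. Within a slab only nearby points are comparable, so the isolation is local. Each scale then costs $O(m)$.

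\begin{proof}
\emph{Step 1: types.} Let $K=\lceil\log_2(1/m)\rceil$. Take nested grids of half-open cubes $[l,u)$ of sides $2^k$, $k=0,\dots,K$, with a common shift that is uniform on $[0,2^K)^L$. Independently, take a Poisson process of points $(\beta,w,t)\in\Delta_\delta\times\R_+\times\R_+$ with intensity $\lambda\otimes dw\otimes dt$. For a cube with center $c$, select the point with least $t$ among those with $w<f(-M^{-1}c,\beta)$. The cube's \emph{type} is $M^{-1}\beta$.

Given the grids, the selected $\beta$ has law $\nu_{-M^{-1}c}$. Two cubes with centers $c,c'$ and corresponding densities $f,f'$ select different points with probability
\begin{equation}\label{eq:couple}
1-\frac{\int\min(f,f')\,d\lambda}{\int\max(f,f')\,d\lambda}\le\int|f-f'|\,d\lambda\le Cm(1+|c-c'|).
\end{equation}
Let $\theta_k(\xi)$ be the type of the level-$k$ cube containing $\xi$, and put $\theta=\theta_0$. This gives the required SDF. Call a cube of level $k<K$ \emph{marked} if its type differs from its parent's.

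\medskip
\emph{Step 2: the ranking.} Draw independent offsets $o_0,\dots,o_{K-1}$, uniform on $[0,1)$. For $k<K$, define
\begin{align*}
S_k(\xi)&=\lfloor2^{-k}\theta_{k+1}(\xi)\cdot\xi+o_k\rfloor,\\
\Sigma_k(\xi)&=\{\xi':\lfloor2^{-k}\theta_{k+1}(\xi)\cdot\xi'+o_k\rfloor=S_k(\xi)\},\\
T_k(\xi)&=\sum_{[l,u)}\big(\one\{\xi\ge l\}-\one\{\xi\ll u\}\big).
\end{align*}
The sum runs over the marked level-$k$ cubes that meet the slab $\Sigma_k(\xi)$. If such a cube has $\xi\ge l$, then $\theta_{k+1}(\xi)\cdot(\xi-l)\le2^{k+1}$, so $|\xi-l|_\infty\le2^{k+2}/\delta$. The same bound holds for $|\xi-u|_\infty$ if $\xi\ll u$. So only cubes within sup-distance $2^{k+2}/\delta$ of $\xi$ contribute to $T_k(\xi)$.

Let $F(\xi)=\sum_jn_j$, where $n\in\mathbb Z^L$ is the index of the level-$K$ cube containing $\xi$. Give $\xi$ the label
\[
\big(F,\ S_{K-1},T_{K-1},\ \dots,\ S_0,T_0,\ \theta_0\cdot\xi\big),
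\]
with all entries evaluated at $\xi$, and order the labels lexicographically.

We claim that labels are strictly increasing. Let $\xi\le\xi'$ with $\xi\ne\xi'$. Then $F(\xi)\le F(\xi')$. If equality holds, the points lie in one level-$K$ cube, so their $\theta_K$ agree. Now suppose that their $\theta_{k+1}$ agree. Then $S_k(\xi)\le S_k(\xi')$. If equality holds, the slabs coincide, and $T_k(\xi)\le T_k(\xi')$ term by term. If equality holds again, each indicator in the sum has the same value at both points. A marked level-$k$ cube containing one of the points meets the slab, and so contains the other. Hence the points lie in the same marked cube or both lie in unmarked ones. In either case their $\theta_k$ agree. If all integer entries are equal, the $\theta_0$ therefore agree, and the last entry is strictly larger at $\xi'$. This proves the claim.

On a level-$K$ cube the integer entries take finitely many values and the last entry is bounded. So there is a piecewise affine $U$, with $F\le U<F+1$, that represents the order of the labels on each level-$K$ cube. Then $(U,\theta)$ is a mosaic.

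\medskip
\emph{Step 3: clean cubes.} Fix $\xi$ and write $Q=Q(\xi,D)$. For $k<K$, consider two events.
\begin{itemize}
\item[$A_k$:] $Q$ is not contained in one level-$k$ cube, or $Q\not\subset\Sigma_k(\xi)$.
\item[$B_k$:] $\theta_{k+1}(\xi)\ne\theta_0(\xi)$, or some marked level-$k$ cube lies within sup-distance $D+2^{k+2}/\delta$ of $\xi$.
\end{itemize}
Suppose that $Q$ lies in one level-$K$ cube and that no $A_k\cap B_k$ occurs. We show that $Q$ is clean, by downward induction on $k$. Assume that $\theta_{k+1}$ is constant on $Q$. If $A_k$ fails, then $\theta_k$, $S_k$ and $T_k$ are constant on $Q$. If $B_k$ fails, then on $Q$ we have $T_k=0$ and $\theta_k=\theta_{k+1}$, and $S_k(\xi')$ is a nondecreasing function of $\theta_0(\xi)\cdot\xi'$. Thus $\theta_0$ is constant on $Q$, and every entry of the label of $\xi'\in Q$ is a nondecreasing function of $\theta_0(\xi)\cdot\xi'$. The last entry is strictly increasing, so $Q$ is clean.

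The event $B_k$ involves a bounded number of pairs of cubes with centers at most $C2^k$ apart. By \eqref{eq:couple}, its probability given the grids is at most $Cm2^k$. The first alternative in $A_k$ depends only on the grids and has probability at most $2LD2^{-k}$. Given the grids and the Poisson process, the second has probability at most $2D2^{-k}$, thanks to $o_k$. Hence $\Pr(A_k\cap B_k)\le Cm$. In total, $Q$ fails to be clean with probability at most $2LD2^{-K}+CmK\le Cm\log(1/m)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:app}(1)]
Lemma \ref{lem:nested} averages its input over a unit cube, so we first pass to a lower envelope. Let $N$ be the density of $\gamma_\tau$, let $\tilde\rho=\rho*\gamma_\tau$, and let $\upsilon_\delta$ be the uniform probability on $\Delta_\delta$. Let $\lambda$ be a mixture, with positive weights, of $\upsilon_\delta$ and the $\rho_z$ with rational $z$. As $\rho$ is continuous in total variation, every $\rho_z$ has a density $f_0(z,\cdot)$ with respect to $\lambda$, and $f_0$ can be chosen jointly Borel. Then $\tilde\rho_z$ has density $f(z,s)=\int N(z-c)f_0(c,s)\,dc$. Put
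\[
N^*(u)=\sup_{|t|\le\sqrt L}|N(u+t)-N(u)|,\qquad e(z,s)=\int N^*(z-c)\,|f_0(c,s)-f_0(z,s)|\,dc.
\]
For $|t|\le\sqrt L$ we have $|f(z+t,\cdot)-f(z,\cdot)|\le e(z,\cdot)$ $\lambda$-almost everywhere, because $N(\cdot+t)-N$ has integral zero. By flatness, $\int e(z,\cdot)\,d\lambda\le m\int N^*(u)|u|\,du\le Cm$.

Let $\nu_z$ be the measure with density $(f(z,\cdot)-e(z,\cdot))_+$, completed to a probability by a multiple of $\upsilon_\delta$. That multiple is at most $Cm$. So $\|\nu_z-\tilde\rho_z\|\le Cm$, and
\[
\nu_{z+t}\le\tilde\rho_z+Cm\upsilon'\qquad\text{whenever }|t|\le\sqrt L.
\]
Since $\tilde\rho$ is $m$-flat, Lemma \ref{lem:nested} applies to $\nu$. As $|M^{-1}t|\le\sqrt L$ on $Q(0,1/2)$, the SDF of the resulting mosaic is at most $\tilde\rho+Cm\upsilon'$. Lemma \ref{lem:real} gives a RUM $\rho'\le\tilde\rho+Cm\log(1/m)\upsilon'$.
\end{proof}

\section{Other proofs omitted from main text}\label{app:other}

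\subsection{Proof of Theorem \ref{thm:main}}

(1) For every SDF $\rho$, the SDF $\rho*h$ is $m(h)$-flat, so the upper bound follows from the proof of Theorem \ref{thm:flat}. Since $\delta<1/L$, there is $\eta_0=\eta_0(L,\delta)\in(0,1)$ such that Lemma \ref{lem:nec} applies with $s^\pm\in\Delta_\delta$, for both $\eta=1$ and $\eta=\eta_0$ and for all $i\ne j$. The identity
\[
(1-\eta_0)\,\partial_jh=(\partial_ih-\eta_0\partial_jh)-(\partial_ih-\partial_jh)
\]
gives $(1-\eta_0)\int|\partial_jh|\le2\bar\kappa_\delta(h)$. Summing over $j$ gives the lower bound.

\medskip
(2) Lemma \ref{lem:nec} with $\eta=1$ gives the lower bound $\mathbb E|\alpha_1-\alpha_2|/\sigma^2=2/(\sqrt\pi\sigma)$, where $\alpha\sim\gamma_\sigma$. For the upper bound, write $\gamma_\sigma=\gamma_{\sigma'}*\gamma_{1/2}$, where $\sigma'\ge\sigma/2$. Apply Proposition \ref{pro:app}(2) with $\sigma'$, and then Lemma \ref{lem:combine} with $\tau=1/2$.

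\medskip
(3) Necessity is the lower bound in (1). For sufficiency, let $N$ and $N'$ be the densities of $\gamma_\tau$ and $\gamma_{\tau/\sqrt2}$. By the upper bound in (1), applied with $\tau/\sqrt2$, it is enough to show that $m(H_n*N')\to0$.

Fix $\eta>0$. Choose an approximate identity $\phi$, with smooth and compactly supported Fourier transform, such that $\int|\nabla N'-\nabla N'*\phi|\le\eta$. The Fourier transform of $N$ is smooth and never vanishes, so $N'*\phi=N*q$ for some $q\in L^1$. Therefore
\[
m(H_n*N')\le\eta+\|q\|_{L^1}\,m(H_n*N).
\]
Let $n\to\infty$ and then $\eta\to0$. \qed

\end{document}
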